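# Sharp bounds on the transient error growth of the tensor greedy double block extended Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor greedy double block extended Kaczmarz (TGDBEK) method converges linearly to the minimum-norm least-squares solution. We determine how far it can first move away from that solution. For threshold $\eta$, tubal rank $r$, tube length $N_3$ and condition number $\kappa$, put $T=\kappa^2(1+\eta N_3r)$. The squared relative error after $k\ge1$ steps is at most $C\kappa^2ke^{-ck/T}$. When $\eta<1$ and $\eta r\ge C\log 2k$, we construct systems that attain this bound up to the values of the absolute constants. For full column rank $n$, $\kappa\le2$ and $\eta\le1/2$, the worst-case peak of the squared relative error has exact order $\big(1+\eta(\kappa-1)^2n+\log n/\log(1/\eta)\big)^{1/2}$. In particular, the peak is unbounded even over matrices with orthonormal columns.

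**Keywords.** Tensor equations, extended Kaczmarz, greedy blocks, transient growth, lower bounds, t-product.

## 1 Introduction

Consider a possibly inconsistent system

$$\mathcal A*\mathcal X=\mathcal B,\tag{1}$$

where $\mathcal A\in\mathbb R^{N_1\times N_2\times N_3}$, $\mathcal B\in\mathbb R^{N_1\times K\times N_3}$, and $*$ is the t-product [1]. We assume that the minimum-norm least-squares solution $\mathcal X_*=\mathcal A^\dagger*\mathcal B$ is nonzero. Iterates are measured by

$$\mathrm{err}_k=\|\mathcal X^{(k)}-\mathcal X_*\|_F^2/\|\mathcal X_*\|_F^2,$$

so the zero initial guess has $\mathrm{err}_0=1$.

For matrices, Zouzias and Freris [2] extended the randomized Kaczmarz method to inconsistent systems by interleaving a column iteration with the row iteration. The error of an extended method need not decrease, but in the randomized case it cannot grow much. Du [3, Theorem 2.3] proved a bound that gives $\mathbb E\,\mathrm{err}_k\le1+\kappa^2/4$ in every dimension. Needell, Zhao and Zouzias [4] introduced block projections in both iterations. Niu and Zheng [5] formed blocks by thresholding the residual, and Sun and Qin [6] used such blocks in an extended method.

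Randomized Kaczmarz methods and their extended versions were carried over to the t-product in [7, 8]. Mabiala [9] did the same for the method of [6] and called the result TGDBEK. The version of that work with Tondji [10, Theorem 3.2] states the estimate

$$\|\mathcal X^{(k)}-\mathcal X_*\|_F^2\le\alpha^k\|\mathcal X_*\|_F^2+\gamma\beta\,\frac{\alpha^k-\beta^k}{\alpha-\beta}\,\|\mathcal A*\mathcal X_*\|_F^2.\tag{2}$$

Here $\beta$ is a contraction factor for the column iteration, $\alpha$ depends on the trajectory, and $\gamma$ is the largest squared norm of the pseudoinverse of a row block. The last term of (2) can rise before it decays. We ask how much of this rise is real, and whether a dimension-free bound like Du's is possible.

We show that no such bound exists, and we find the correct order in two settings.

- **Arbitrary rank** (Theorems 3.3 and 4.2). The worst-case error is $\kappa^2ke^{-\Theta(k/T)}$ up to a constant factor. The lower bound requires $\eta<1$ and $\eta r\ge C\log2k$. If $\eta<1$ and $\eta r\ge C\log 2T$, the worst-case peak therefore has order $\eta\kappa^4N_3r$.
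- **Full column rank** (Theorems 3.5 and 4.5). Let $N_2=n$, $\kappa\le2$ and $\eta\le1/2$. The worst error in the first $k$ steps has order $\sqrt{\min\{k,S\}}$, where
$$S=1+\eta(\kappa-1)^2n+\frac{\log n}{\log(1/\eta)}.\tag{3}$$
For fixed $\eta$, the peak has order $\sqrt{\log n}$ at $\kappa=1$ and order $\sqrt n$ at each fixed $\kappa\in(1,2]$.

The upper bounds involve neither the trajectory nor the conditioning of the blocks. All results include the matrix case $N_3=1$, where we know of no earlier lower bound on this growth.

Three ideas come from earlier work. The view of the row iteration as following a moving target is in Du [3]. The proof of Lemma 3.4(a) adapts Jones's convergence argument for projection pursuit [11]. Turning a vector slowly by projecting onto nearby lines is a standard device in divergence examples for products of projections; see [12].

Section 2 fixes notation. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the examples, and Section 5 concludes.

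## 2 Notations and preliminaries

### 2.1 Basic notation

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and we put $t=\sqrt\eta$. The letters $c,C$ denote positive absolute constants that may change from line to line. Horizontal and lateral slices are written $\mathcal A_{i,:,:}$ and $\mathcal A_{:,j,:}$, and those of the system tensor are assumed nonzero. Arithmetic is exact.

### 2.2 Tensor preliminaries

Let $\widehat A_0,\dots,\widehat A_{N_3-1}$ be the frontal slices of the unnormalized discrete Fourier transform of $\mathcal A$ along its tubes. The t-product, transpose and pseudoinverse act on each Fourier slice as the matrix product, conjugate transpose and pseudoinverse [1].

Let $\|\mathcal A\|_2$ and $\sigma$ be the largest and the smallest nonzero singular value among all Fourier slices. The *condition number* is $\|\mathcal A\|_2/\sigma$, and the *tubal rank* is $\max_f\operatorname{rank}\widehat A_f$. *Full column rank* means that every $\widehat A_f$ is injective. Since $\|\mathcal A\|^2=N_3^{-1}\sum_f\|\widehat A_f\|^2$, a tensor of tubal rank at most $r$ satisfies

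$$\|\mathcal A\|_2^2\le N_3\|\mathcal A\|^2,\qquad \|\mathcal A\|^2\le r\|\mathcal A\|_2^2.\tag{4}$$

We identify a matrix $F$ with the tensor whose Fourier slices all equal $F$. We identify $x\in\mathbb R^n$ with the $n\times1\times N_3$ tensor whose frontal slices all equal $x/\sqrt{N_3}$. This preserves norms, and $\mathcal A*x=\widehat A_0x$. Our examples have $K=1$; zero padding extends them to any $K$.

**Definition 2.1** (greedy step). The *score* of the $i$-th horizontal slice of $\mathcal M$ at $\mathcal W$ is $\|\mathcal M_{i,:,:}*\mathcal W\|/\|\mathcal M_{i,:,:}\|$. Let $J$ contain the indices whose score is at least $t$ times the largest score. We set

$$\Phi_{\mathcal M}(\mathcal W)=\mathcal W-\mathcal M_{J,:,:}^\dagger*\mathcal M_{J,:,:}*\mathcal W .$$

If $\mathcal Q^\top*\mathcal Q=\mathcal I$, the scores of $\mathcal M*\mathcal Q^\top$ at $\mathcal Q*\mathcal W$ equal those of $\mathcal M$ at $\mathcal W$. Hence

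$$\Phi_{\mathcal M*\mathcal Q^\top}(\mathcal Q*\mathcal W)=\mathcal Q*\Phi_{\mathcal M}(\mathcal W).\tag{5}$$

## 3 The TGDBEK algorithm and its error growth

> **Algorithm 1** (TGDBEK [9]). Fix $\eta\in(0,1]$ and set $\mathcal X^{(0)}=\mathcal O$, $\mathcal Z^{(0)}=\mathcal B$. For $k=0,1,\dots$:
>
> 1. Set $\mathcal Z^{(k+1)}=\Phi_{\mathcal A^\top}(\mathcal Z^{(k)})$, and call the selected block $U_k$.
> 2. Form $\mathcal S=\mathcal B-\mathcal Z^{(k+1)}-\mathcal A*\mathcal X^{(k)}$. Let $J_k$ contain the indices $i$ for which $\|\mathcal S_{i,:,:}\|/\|\mathcal A_{i,:,:}\|$ is at least $t$ times its maximum.
> 3. Set $\mathcal X^{(k+1)}=\mathcal X^{(k)}+\mathcal A_{J_k,:,:}^\dagger*\mathcal S_{J_k,:,:}$.

Put $\mathcal B^\perp=\mathcal B-\mathcal A*\mathcal X_*$, and define the tensors

$$z_k=\mathcal Z^{(k)}-\mathcal B^\perp,\qquad e_k=\mathcal A^\dagger*z_k,\qquad D_k=\mathcal X^{(k)}-\mathcal X_*+e_k .$$

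The error is then $D_k-e_k$. We also write $E_k=\|z_k\|^2$ and $\Delta_k=E_k-E_{k+1}$.

**Lemma 3.1.** *We have $e_0=\mathcal X_*$, $D_0=0$, $z_k=\mathcal A*e_k$, $\Delta_k=\|z_k-z_{k+1}\|^2$, and*

$$z_{k+1}=\Phi_{\mathcal A^\top}(z_k),\qquad D_{k+1}=\Phi_{\mathcal A}(D_k+e_{k+1}-e_k).\tag{6}$$

*In particular, the iterates $\mathcal X^{(k)}$ do not depend on $\mathcal B^\perp$.*

*Proof.* The first recursion follows from $\mathcal A^\top*\mathcal B^\perp=0$. Each of its steps is an orthogonal projection that keeps $z_k$ in $\operatorname{range}(\mathcal A)$. This gives the formulas for $z_k$ and $\Delta_k$. Therefore $\mathcal B-\mathcal Z^{(k+1)}=\mathcal A*(\mathcal X_*-e_{k+1})$ and $\mathcal S=-\mathcal A*(D_k+e_{k+1}-e_k)$. Substitution in step 3 gives the second recursion. ∎

In the next two statements, $\mathcal A$ has condition number at most $\kappa$ and tubal rank at most $r$, and $T=\kappa^2(1+\eta N_3r)$.

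**Lemma 3.2.** *If $\mathcal M\in\{\mathcal A,\mathcal A^\top\}$ and $\mathcal W\in\operatorname{range}(\mathcal M^\top)$, then $\|\Phi_{\mathcal M}(\mathcal W)\|^2\le(1-1/T)\|\mathcal W\|^2$.*

*Proof.* Let $\mathcal V=\mathcal W-\Phi_{\mathcal M}(\mathcal W)$. The tensors $\mathcal M*\mathcal W$ and $\mathcal M*\mathcal V$ agree on the selected block. By (4), the largest score is thus at most $\sqrt{N_3}\|\mathcal V\|$. Treating selected and unselected slices separately gives

$$\sigma^2\|\mathcal W\|^2\le\|\mathcal M*\mathcal W\|^2\le\big(\|\mathcal A\|_2^2+\eta N_3\|\mathcal A\|^2\big)\|\mathcal V\|^2\le\sigma^2T\|\mathcal V\|^2 .$$

The Pythagorean theorem finishes the proof. ∎

**Theorem 3.3.** *For all $\eta\in(0,1]$ and $k\ge0$,*

$$\mathrm{err}_k\le\kappa^2(k+1)(1+k/T)(1-1/T)^k .$$

*Proof.* Let $\alpha=1-1/T$. All $e_j$ and $D_j$ lie in $\operatorname{range}(\mathcal A^\top)$. Lemma 3.2 and (6) give $E_j\le\alpha^jE_0$ and

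$$\sigma\|D_k\|\le\sum_{j<k}\alpha^{(k-j)/2}\sqrt{\Delta_j}.$$

Also $\sigma\|e_k\|\le\sqrt{E_k}$. By Cauchy–Schwarz and summation by parts,

$$\frac{\sigma^2\|D_k-e_k\|^2}{k+1}\le E_k+\sum_{j<k}\alpha^{k-j}\Delta_j=\alpha^kE_0+\frac1T\sum_{j=1}^k\alpha^{k-j}E_j\le\Big(1+\frac kT\Big)\alpha^kE_0 .$$

Finally, $E_0\le\kappa^2\sigma^2\|\mathcal X_*\|^2$. ∎

With independent, well-conditioned columns, the column iteration cannot keep moving in one direction for long. Part (a) of the next lemma makes this precise.

**Lemma 3.4.** *Let $\mathcal A$ have full column rank, $N_2=n$, $\sigma=1$ and $\|\mathcal A\|_2\le\kappa\le2$. Let $\eta\le1/2$, and let $S$ be given by (3). Then*

*(a) $\|e_a-e_b\|\le10\sqrt{E_a-E_b}$ whenever $a\le b$;*

*(b) $\sum_{k\ge0}E_k\le CSE_0$.*

*Proof.* Let $\lambda_k$ be the largest score in column step $k$. Write $\mathcal A^\top*z_k=g_k+h_k$, where $g_k$ is supported on $U_k$ and $h_k$ on its complement. By injectivity, $w_k=e_k-e_{k+1}$ is supported on $U_k$, and $\|w_k\|\le\sqrt{\Delta_k}$. Since $\mathcal A^\top*z_{k+1}$ vanishes on $U_k$,

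$$t\lambda_k\|\mathcal A_{:,U_k,:}\|\le\|g_k\|\le2\sqrt{\Delta_k}.\tag{7}$$

(a) Let $a<b$ and $\Delta=E_a-E_b$. Choose $l\in[a,b)$ minimizing $\lambda_l$. For $j\in[a,b)$, inequality (7) gives

$$|\langle w_j,h_l\rangle|\le\|w_j\|\,t\lambda_l\|\mathcal A_{:,U_j,:}\|\le2\Delta_j .$$

Take $i\in\{a,b\}$ and put $x=\|z_i-z_l\|$. Up to sign, $e_i-e_l$ is a sum of some of these $w_j$, and its norm is at most $x$. Hence

$$x^2=E_i-E_l-2\langle e_i-e_l,\,g_l+h_l\rangle\le\Delta+4x\sqrt\Delta+4\Delta .$$

Thus $x\le5\sqrt\Delta$, and the triangle inequality proves (a).

(b) Let $\delta=\kappa^2-1\le3(\kappa-1)$. Outside $U_k$, the tensor $\mathcal A^\top*z_{k+1}$ equals $h_k-(\mathcal A^\top*\mathcal A-\mathcal I)*w_k$. Every lateral slice has norm in $[1,2]$, so

$$\lambda_{k+1}\le t\lambda_k+\delta\sqrt{\Delta_k},\qquad \sqrt{E_{k+1}}\le2t\sqrt n\,\lambda_k+\delta\sqrt{\Delta_k}.$$

It follows that $\lambda_k\le2t^k\sqrt{E_0}+\delta\sum_{j<k}t^{k-1-j}\sqrt{\Delta_j}$. Put $k_0=\lceil\log n/\log(1/\eta)\rceil$. Young's convolution inequality, with $t\le2^{-1/2}$ and $\sum_j\Delta_j\le E_0$, gives

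$$\sum_{k\ge k_0}E_{k+1}\le C\big(\eta n(\eta^{k_0}+\delta^2)+\delta^2\big)E_0\le C(1+\eta\delta^2n)E_0 .$$

Each of the remaining $k_0+1$ terms is at most $E_0$. ∎

**Theorem 3.5.** *Let $\mathcal A$ have full column rank, $N_2=n$ and condition number at most $\kappa\le2$, and let $\eta\le1/2$. Then $\mathrm{err}_k\le C\sqrt{\min\{k,S\}}$ for all $k\ge1$.*

*Proof.* Scale so that $\sigma=1$, and put $M=\sqrt{\min\{k,S\}}\ge1$. We approximate $e_j$ by a piecewise constant sequence. Let $a_0=0$, and let $a_{s+1}$ be the first $j>a_s$ with $E_j<\frac M{M+1}E_{a_s}$, or $\infty$ if there is none. Put $y_j=e_{a_s}$ for $a_s\le j<a_{s+1}$. Lemma 3.4(a) gives

$$\|y_j-e_j\|^2\le100E_j/M .$$

For finite $a_{s+1}$ we have $E_{a_s}-E_{a_{s+1}}\ge E_{a_s}/(M+1)$. Therefore

$$\sqrt{E_{a_s}-E_{a_{s+1}}}\le2\sqrt{M+1}\,\big(\sqrt{E_{a_s}}-\sqrt{E_{a_{s+1}}}\big).$$

Using Lemma 3.4(a) again, we get $\sum_j\|y_{j+1}-y_j\|\le20\sqrt{(M+1)E_0}$.

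Let $\xi_j=\mathcal X^{(j)}-\mathcal X_*+y_j$, so that $\xi_0=0$. With $\mathcal P=\mathcal A_{J_j,:,:}^\dagger*\mathcal A_{J_j,:,:}$, recursion (6) reads

$$\xi_{j+1}=(\mathcal I-\mathcal P)*(\xi_j+y_{j+1}-y_j)+\mathcal P*(y_{j+1}-e_{j+1}).$$

The two terms are orthogonal. Induction therefore gives

$$\|\xi_k\|\le\sum_{j<k}\|y_{j+1}-y_j\|+\Big(\sum_{j=1}^k\|y_j-e_j\|^2\Big)^{1/2}.$$

By monotonicity of $E_j$ and Lemma 3.4(b), $\sum_{j=1}^kE_j\le CM^2E_0$. Hence $\|\xi_k\|\le C\sqrt{ME_0}$. The theorem follows from $\|y_k\|^2\le E_0\le4\|\mathcal X_*\|^2$. ∎

## 4 Extremal examples

Both examples rest on the following lemma. It adds two slices per step, which force the greedy rule to perform prescribed projections while leaving the Gram tensor unchanged.

**Lemma 4.1.** *Let $\eta\in(0,1)$, and let $F\in\mathbb R^{n\times n}$ be nonsingular with rows $F_i$. For $0\le j<L$, let vectors $d_j,d_j^+$ and unit vectors $s_j$ satisfy*

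*(i) $d_j^+$ is orthogonal to $d_j-d_j^+$ and to $s_j$;*

*(ii) $|\langle s_l,d_j\rangle|<t\,|\langle s_j,d_j\rangle|$ for $l\ne j$;*

*(iii) $|F_id_j|/\|F_i\|<t\sqrt{N_3}\,|\langle s_j,d_j\rangle|$ for all $i$.*

*Then there is $\mathcal R\in\mathbb R^{(n+2L)\times n\times N_3}$ with $\mathcal R^\top*\mathcal R=\mathcal I$ such that $\mathcal R*F$ has no zero horizontal slice and $\Phi_{\mathcal R*F}(d_j)=d_j^+$ for all $j$.*

*Proof.* For small $\varepsilon>0$, let $W$ have the $L$ pairs of rows $s_j^\top$ and $(s_j+\varepsilon(d_j-d_j^+))^\top$. Put $V=\varepsilon WF^{-1}$ and

$$\widehat R_0=\begin{bmatrix}(I-V^\top V)^{1/2}\\ V\end{bmatrix},\qquad \widehat R_f=\begin{bmatrix}I\\0\end{bmatrix}\quad(f\ne0).$$

These slices define a real tensor with $\mathcal R^\top*\mathcal R=\mathcal I$.

The slice of $\mathcal R*F$ coming from a row $w^\top$ of $W$ has norm $\varepsilon\|w\|/\sqrt{N_3}$. Its score at $d_j$ is therefore $\sqrt{N_3}|\langle w,d_j\rangle|/\|w\|$. As $\varepsilon\to0$, both scores of pair $l$ tend to $\sqrt{N_3}|\langle s_l,d_j\rangle|$. The first $n$ scores tend to $|F_id_j|/\|F_i\|$.

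By (ii), (iii) and $t<1$, for small $\varepsilon$ the block selected at each $d_j$ is exactly pair $j$. At frequency zero its rows span $\operatorname{span}(s_j,d_j-d_j^+)$. By (i), the projection of $d_j$ onto this space is $d_j-d_j^+$. ∎

### 4.1 Rank-deficient systems

In the first example the target moves slowly around a circle. The lag $D_j$ turns with it, so that every move lengthens the lag.

**Theorem 4.2.** *Let $\eta\in(0,1)$, $\kappa\ge1$, and let $N_3,L,r$ be positive integers with $\eta r\ge C\log2L$. There is an inconsistent system (1) with $N_1=N_2=r+2L$, tubal rank $r$ and condition number $\kappa$ such that*

$$\mathrm{err}_L\ge c\,\kappa^2L\,e^{-CL/T},\qquad T=\kappa^2(1+\eta N_3r).$$

*Proof.* Let $h=\lfloor r/8\rfloor$. The hypothesis lets us assume $\eta h\ge3600+4\log L$. Set

$$\Gamma=\sqrt{\eta N_3h}\ge60,\qquad \mu=\max\Big\{\frac1{10\sqrt L},\frac6{\kappa\Gamma}\Big\}\le\frac1{10},\qquad \beta=\frac{\cos\mu}{1+\mu^2}.$$

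*The base matrix.* Choose eight disjoint cells of $h$ coordinates in $\mathbb R^r$. We use unit vectors with entries $\pm h^{-1/2}$ on a single cell.

- The vectors $p,q,o,s_0$ occupy one cell each.
- The vectors $s_1,\dots,s_L$ alternate between the fifth and sixth cells.
- The vectors $s'_1,\dots,s'_L$ alternate between the seventh and eighth cells. We put $s'_0=s_0$.

We choose the signs so that distinct vectors in a cell have inner product less than $t$ in modulus. This is possible because, by Hoeffding's inequality, random signs fail in a given cell with probability at most $L^2e^{-\eta h/2}<1$.

Let $F=\kappa I-(\kappa-1)(pp^\top+qq^\top)$. Its singular values are $1$ and $\kappa$, and $\|F_i\|^2\ge\kappa^2(1-1/h)\ge\kappa^2/2$.

Suppose $x=x'+x''$ with $x'\in\operatorname{span}(p,q)$, where $x''$ combines at most one of our vectors from each other cell, with coefficients of modulus at most $a$. Then

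$$|F_ix|/\|F_i\|\le\sqrt{2/h}\,\max\{\|x'\|/\kappa,\ a\}.$$

So condition (iii) holds for $x$ and a unit vector $s$ provided that

$$0<\max\{\|x'\|/\kappa,\ a\}\le\tfrac23\Gamma\,|\langle s,x\rangle| .\tag{8}$$

*The column path.* Put $u_j=p\cos((j-1)\mu)+q\sin((j-1)\mu)$ and

$$z_0=3\kappa(o+s_0),\qquad z_1=\kappa(o+p+s_1),\qquad z_j=\kappa\beta^{j-1}(u_j+\mu s_j)\quad(2\le j\le L).$$

We check Lemma 4.1 for the triples $(z_j,z_{j+1},s_j)$.

Direct computation gives $\langle z_j,z_{j+1}\rangle=\|z_{j+1}\|^2$ and $z_{j+1}\perp s_j$, which is (i). The identity $\langle s_l,z_j\rangle=\langle s_l,s_j\rangle\langle s_j,z_j\rangle$ gives (ii). In (8) take $a=\langle s_j,z_j\rangle$. Then $\|x'\|/\kappa\le a$ for $j\le1$, and $\|x'\|/\kappa=a/(\kappa\mu)\le\Gamma a/6$ for $j\ge2$.

We obtain $\mathcal Q$ with $\mathcal Q^\top*\mathcal Q=\mathcal I$ and $\Phi_{\mathcal Q*F}(z_j)=z_{j+1}$. The vectors $e_j=F^{-1}z_j$ are

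$$e_0=3(o+s_0),\qquad e_1=\kappa p+o+s_1,\qquad e_j=\beta^{j-1}(\kappa u_j+\mu s_j)\quad(j\ge2).$$

*The row path.* Let $w_j$ be $u_j$ advanced by the angle $\pi/4$. Set $D_0=0$ and $d_j=D_j+e_{j+1}-e_j$. Define

$$D_{j+1}=\rho_{j+1}(w_{j+1}+\mu s'_{j+1})$$

as the orthogonal projection of $d_j$ onto the line spanned by $w_{j+1}+\mu s'_{j+1}$. Since $d_j\perp s'_{j+1}$,

$$\rho_1=\frac{\kappa}{\sqrt2(1+\mu^2)}\ge\frac{2\kappa}3,\qquad \rho_{j+1}=\beta\rho_j+\rho_1\beta^{j-1}(\beta-\cos\mu+\sin\mu)\quad(j\ge1).$$

The last bracket is at least $\sin\mu-\mu^2\ge\mu/2$. Hence

$$\rho_j\ge\tfrac23\kappa\beta^{j-1}\big(1+(j-1)\mu/2\big).\tag{9}$$

We check Lemma 4.1 for the triples $(d_j,D_{j+1},s'_j)$. Condition (i) holds by construction. Condition (ii) follows from $\langle s'_l,d_j\rangle=\langle s'_l,s'_j\rangle\langle s'_j,d_j\rangle$.

The vector $d_0=\kappa p-2o+s_1-3s_0$ satisfies (8) with $a=3$. For $j\ge1$ we have $\langle s'_j,d_j\rangle=\mu\rho_j$. By (9), the decomposition of $d_j$ has

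$$\|x'\|\le\rho_j+2\kappa\beta^{j-1}\le4\rho_j,\qquad a=\max\{\mu\rho_j,\beta^{j-1}\}\le\rho_j\max\{\mu,3/(2\kappa)\}.$$

Then (8) follows from $\max\{4/\kappa,\mu\}\le\frac23\Gamma\mu$. We obtain $\mathcal R$ with $\mathcal R^\top*\mathcal R=\mathcal I$ and $\Phi_{\mathcal R*F}(d_j)=D_{j+1}$.

*The system.* Put $\mathcal A=\mathcal R*F*\mathcal Q^\top$ and $\mathcal B=\mathcal R*z_0+\mathcal B^\perp$, with any nonzero $\mathcal B^\perp\in\operatorname{null}(\mathcal A^\top)$. This tensor has the stated size, rank and condition number. By (5) and (6), the three sequences of Lemma 3.1 are $\mathcal R*z_j$, $\mathcal Q*e_j$ and $\mathcal Q*D_j$ for $j\le L$.

We have $\|\mathcal X_*\|^2=18$. In $\operatorname{span}(p,q)$, the component of $D_L-e_L$ perpendicular to $u_L$ has length $\rho_L/\sqrt2$. Using (9) and $\beta\ge e^{-2\mu^2}$,

$$\mathrm{err}_L\ge\rho_L^2/36\ge c\kappa^2L^2\mu^2e^{-4L\mu^2}.$$

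Finally, $1/100\le L\mu^2\le1/100+CL/T$. ∎

The growth also costs an extra logarithm in the iteration count.

**Corollary 4.3.** *Let $\eta<1$, $0<\epsilon\le1$ and $\eta r\ge C\log(2T+\log(1/\epsilon))$. Consider systems with tube length $N_3$, tubal rank at most $r$ and condition number at most $\kappa$. In the worst case, $\sup_k\mathrm{err}_k$ has order $\eta\kappa^4N_3r$. The worst-case number of steps after which $\mathrm{err}_k$ stays at most $\epsilon$ has order $T\log(2T/\epsilon)$.*

*Proof.* Theorem 3.3 gives $\mathrm{err}_k\le\kappa^2T(1+k/T)^2e^{-k/T}$. Since $\kappa^2\le T$, both upper bounds follow.

For the peak, apply Theorem 4.2 with $L=\lceil T\rceil$. For the step count, take $L=\lfloor c_1T\log(2T/\epsilon)\rfloor$ with a small absolute constant $c_1$. Then $\mathrm{err}_L\ge cL\sqrt{\epsilon/(2T)}>\epsilon$, because the hypothesis makes $T$ sufficiently large. ∎

### 4.2 Systems of full column rank

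Lemma 3.4(a) excludes a circling target. We use one that takes many orthogonal steps of comparable length instead.

**Lemma 4.4.** *Let $\eta\le1/2$ and $1\le\kappa\le2$. Let $L$ be an integer with $4\le L\le c_0S$, where $c_0$ is a small absolute constant. There are a symmetric $G\in\mathbb R^{n\times n}$, a vector $x_*$, a number $g\in(0,1]$ and orthonormal vectors $a_j,b_j,v_j$ $(-L\le j<2L)$ with the following properties.*

*(a) $G$ has unit diagonal, spectrum in $[1/2,3/2]$ and condition number at most $\kappa^2$. It preserves each plane $\operatorname{span}(a_j,b_{j+1})$, $0\le j<L$, and fixes all vectors orthogonal to these planes.*

*(b) $\eta g^2n\ge2500L$ and $\|x_*\|^2\le20L$.*

*(c) If $\mathcal A^\top*\mathcal A=G$ and $\mathcal X_*=x_*$, then $e_j-e_{j+1}=f_ja_j+g_jb_j$ for $0\le j<L$, with $1\le f_j\le2$ and $g\le g_j\le1$.*

*Proof.* In the setting of (c), the column scores are the moduli of the entries of $Ge_j$. Also, $e_j-e_{j+1}$ equals $G_{U_jU_j}^{-1}(Ge_j)_{U_j}$ on $U_j$ and vanishes elsewhere. The sequence $e_j$ thus depends only on $G$ and $x_*$.

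Property (b) implies $n\ge9L$, so vectors not specified below can be supplied by orthonormal completion. One of the last two terms in (3) is at least $S/3$.

*Case 1: $\log n/\log(1/\eta)\ge S/3$.* Then $n\ge\eta^{-L/(3c_0)}$. Take $G=I$, $g=1$ and $h=\lfloor1/\eta\rfloor+1\le\eta^{-2}$. For $0\le j<L$, let $a_j,b_j$ be normalized indicators of sets of size $h^j$, all disjoint. Put $x_*=\sum_{j=0}^{L-1}(a_j+b_j)$.

For small $c_0$, the sets fit into $n$ coordinates and (b) holds. Since $h^{-1/2}<t$, step $j$ removes exactly $a_j+b_j$.

*Case 2: $\eta(\kappa-1)^2n\ge S/3$.* Choose $\omega\in(\eta,1)$ with $\omega^L\ge1/2$, and put

$$h=\Big\lceil\frac4{\eta(\kappa-1)^2}\Big\rceil,\qquad g=\frac{\omega^{3/2}}{\sqrt{\eta h}},\qquad f_j=2\omega^j,\qquad g_j=\frac{gf_j}{\omega}.$$

Then $(\kappa-1)/6\le g\le(\kappa-1)/2$, and $f_j,g_j$ lie in the required ranges.

Let $a_0,\dots,a_{L-1}$ be normalized indicators of disjoint sets of size $h$. Let $b_0,\dots,b_L$ be coordinate vectors outside these sets. For small $c_0$ there are enough coordinates, and $\eta g^2n\ge S/108\ge2500L$. Define

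$$G=I-g\sum_{j=0}^{L-1}(a_jb_{j+1}^\top+b_{j+1}a_j^\top),\qquad x_*=G^{-1}\Big(g_0b_0+\sum_{j=0}^{L-1}f_ja_j\Big).$$

The eigenvalues of $G$ are $1$ and $1\pm g$. For $1\le\kappa\le2$ we have $(1+g)/(1-g)\le(\kappa+1)/(3-\kappa)\le\kappa^2$. Also $\|x_*\|^2\le4(1+4L)$. So (a) and (b) hold.

We show by induction that, for $0\le j<L$,

$$Ge_j=g_jb_j+\sum_{i=j}^{L-1}f_ia_i+g^2\sum_{i=0}^{j-2}f_ia_i .\tag{10}$$

This holds for $j=0$. Assume it for $j$. Since $\omega>\eta$, the largest entry is $g_j$, and the selection threshold is $tg_j=\sqrt\omega f_j/\sqrt h$. Now $f_{j+1}<\sqrt\omega f_j<f_j$ and $g^2f_i\le1/2<\sqrt\omega f_j$. Thus $U_j$ is exactly the union of the supports of $a_j$ and $b_j$.

As $G_{U_jU_j}=I$, we get $e_j-e_{j+1}=f_ja_j+g_jb_j$. The relations $gf_j=g_{j+1}$ and, for $j\ge1$, $gg_j=g^2f_{j-1}$ give (10) for $j+1$. ∎

**Theorem 4.5.** *Let $\eta\le1/2$, $1\le\kappa\le2$, and let $n,N_3,k\ge1$. There is an inconsistent system (1) of full column rank, with $N_2=n$, $N_1\le2n$ and condition number at most $\kappa$, such that*

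$$\max_{0\le j\le k}\mathrm{err}_j\ge c\sqrt{\min\{k,S\}}.$$

*Proof.* Let $m=\lfloor\sqrt{\min\{k,c_0S\}}\rfloor$ and $L=m^2$. Since $\mathrm{err}_0=1$, we may assume that $m$ exceeds a large absolute constant. Take the data of Lemma 4.4.

*The row path.* We align the lag with a sliding average of the target's steps:

$$u_{j+1}=m^{-1/2}\sum_{|i|<m}\cos\Big(\frac{\pi i}{2m}\Big)a_{j+i}.$$

The coefficients form the top unit eigenvector of a path with $2m-1$ vertices. Therefore

$$\|u_j\|=1,\qquad\langle u_j,u_{j+1}\rangle=\cos\frac{\pi}{2m},\qquad\langle u_{j+1},a_j\rangle=m^{-1/2}.$$

Define

$$D_j=-\rho_j\Big(u_j+\frac{v_j}m\Big),\qquad\rho_0=0,\qquad\rho_{j+1}=\frac{\rho_j\cos(\pi/2m)+f_j/\sqrt m}{1+m^{-2}} .$$

Put $d_j=D_j-f_ja_j-g_jb_j$ and $s_j=(b_j+v_j)/\sqrt2$. Then $D_{j+1}$ is the orthogonal projection of $d_j$ onto the line spanned by $u_{j+1}+v_{j+1}/m$. Moreover, $D_{j+1}\perp s_j$, and $d_j\perp s_l$ for $l\ne j$. So conditions (i) and (ii) of Lemma 4.1 hold, and

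$$|\langle s_j,d_j\rangle|\ge(g+\rho_j/m)/\sqrt2.\tag{11}$$

*The base matrix.* Choose $9m$ disjoint cells of $\lfloor n/9m\rfloor\ge m$ coordinates. Label them by a letter $a$, $b$ or $v$ and a residue modulo $3m$. Each label corresponds to $m$ of our $9L$ orthonormal vectors. Let $H$ be an orthogonal matrix mapping these $m$ vectors to distinct columns of the orthogonal cosine transform on their cell. The images have entries of modulus at most $\sqrt{2/\lfloor n/9m\rfloor}\le6\sqrt{m/n}$.

Set $F=HG^{1/2}$, so that $\|F_i\|\ge2^{-1/2}$. By Lemma 4.4(a), $G^{1/2}d_j$ is a combination of vectors with indices in $[j-m,j+m]$, with coefficients of modulus at most $2(\rho_j/\sqrt m+2)$. Their images under $H$ have disjoint supports. With Lemma 4.4(b), this gives

$$\frac{|F_id_j|}{\|F_i\|}\le\frac{17(\rho_j+2\sqrt m)}{\sqrt n}\le\frac{34}{50}\,t\Big(\frac{\rho_j}m+g\Big).$$

Together with (11), this proves (iii).

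*The system.* Take $\mathcal R$ from Lemma 4.1. Set $\mathcal A=\mathcal R*F$ and $\mathcal B=\mathcal A*x_*+\mathcal B^\perp$, with $0\ne\mathcal B^\perp\in\operatorname{null}(\mathcal A^\top)$. Then $N_1=n+2L\le2n$ and $\mathcal A^\top*\mathcal A=G$. By Lemma 4.4(c) and (6), the algorithm produces the prescribed $D_j$ for $j\le L$.

Since $\cos(\pi/2m)/(1+m^{-2})\ge1-3/m^2$ and $f_j\ge1$, the recursion gives $\rho_L\ge cL/\sqrt m=cm^{3/2}$. Also $\|e_L\|\le2\|x_*\|$, because $E_L\le E_0$. Hence

$$\sqrt{\mathrm{err}_L}\ge\rho_L/\sqrt{20L}-2\ge c\sqrt m .\qquad∎$$

**Remark 4.6.** The estimate displayed in [9, Theorem 3.1] has $\|\mathcal B^\perp\|^2$ in its second term. By Lemma 3.1 we may let $\mathcal B^\perp\to0$ without changing the blocks or the iterates $\mathcal X^{(k)}$. That estimate would then imply $\mathrm{err}_k\le1$, which both examples contradict. They do not contradict (2), because $\gamma$ is large for them.

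## 5 Conclusion

The row and column iterations of TGDBEK each reduce their own error when run alone on a consistent system. Interleaving them can make the squared error grow linearly in the iteration count for rank-deficient systems, and like its square root for well-conditioned systems of full column rank. Under the stated restrictions, we determined both peaks up to absolute constants.

The examples are worst-case constructions with nearly parallel slices of small norm, and they do not describe typical data. We have not determined the sharp growth for nonsingular square tensors, for $\eta=1$, or for full column rank with $\kappa>2$ or $\eta>1/2$.
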